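# MINIMAX RATE OF CONVERGENCE FOR SPECTRAL DENSITY ESTIMATION IN THE PRESENCE OF MANY SPECTRAL LINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian series, whose log spectral density lies in a known Hölder ball of order $p>0$, is observed at $T$ times after the addition of at most $s$ sinusoids. Their frequencies, amplitudes and phases are unknown and unrestricted. For large $T$, uniformly in $1\le s\le T$, the minimax $L_2$ risk for the log spectral density is shown to have the exact order

$$T^{-p/(2p+1)}+\Big(\frac{s}{T\log T}\Big)^{(2p+1)/(2p+2)}+\Big(\frac sT\Big)^{p+1/2}.$$

In particular, more than $\sqrt T$ lines can be present without changing the usual nonparametric rate. The optimal rate is attained without knowledge of $s$, but no estimate attains it when $p$ is unknown as well. The main tool is a nonlinear cosine transform in which the total effect of $s$ sinusoids is that of $O(s)$ corrupted coefficients.

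**Keywords.** Leakage; line spectrum; minimax rate; mixed spectrum; stationary time series.

## 1. INTRODUCTION

Consider a time series with a mixed spectrum,

$$X_t=\sum_{i=1}^s R_i\cos(\omega_it+\phi_i)+Y_t,\qquad 0\le t<T,$$

where $Y_t$ is stationary and Gaussian with spectral density $f$. We ask how accurately $\varphi=\log f$ can be estimated when nothing is known about the lines and their number grows with $T$.

Kooperberg, Stone and Truong (1995a) developed a procedure that fits splines and lines together. Their supporting theory (1995b) gives the $L_2$ rate $T^{-p/(2p+1)}$ for a fixed-knot logspline estimate, but only for series without lines. Other methods remove the lines that a test detects (Thomson, 1982), or limit the influence of large periodogram ordinates (Chiu, 1990; von Sachs, 1994). To our knowledge, the optimal rate as a function of the number of lines has not been determined.

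The closest minimax results concern independent observations. If at most $s$ of $T$ normal variables have nonzero means, and $s/T$ is small, then the optimal rate for their common variance is $T^{-1/2}+s/\{T\log(e+s^2/T)\}$ (Comminges, Collier, Ndaoud and Tsybakov, 2021; see also Cai and Jin, 2010). This corresponds to white noise with lines at Fourier frequencies. For Lipschitz regression with $s$ corrupted responses, Zhao and Wan (2024) obtain the minimax rate up to a logarithm, and their exponent in one dimension agrees with ours for $p=1$. Such arguments need the contamination to be confined to $s$ coordinates. A single strong sinusoid between two Fourier frequencies, however, can dominate every periodogram ordinate. Ostrovskii (2026) treats arbitrary frequencies in the complementary problem of estimating the sinusoidal signal in white noise, with bounds that are optimal up to logarithmic factors.

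Here the minimax rate for $\varphi$ over a known Hölder ball is found up to a constant factor, for every $s$. No separation of the frequencies or bound on the amplitudes is assumed. The new device is to define each Fourier coefficient as the value of a game in which two players choose filters, one to minimize the coefficient and the other to maximize it. At most frequencies either player is able to annihilate the lines, so the lines can move the value only slightly in either direction.

Several ingredients are borrowed. The annihilating filter is Ostrovskii's. The use of characteristic functions to gain a logarithm, and to show that no more can be gained, comes from Cai and Jin and from Comminges et al. Zhao and Wan also use a fit within the smoothness class to repair concentrated contamination.

Our estimate minimizes a distance. It is not the Whittle maximum likelihood estimate, and no efficient algorithm for it is claimed.

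## 2. STATEMENT OF RESULTS

### 2.1 *Preliminaries*

Suppose that $X_t=\mu_t+Y_t$ is observed for $0\le t<T$. Write $p=m+\gamma$, where $m\ge0$ is an integer and $0<\gamma\le1$, and fix $L>0$. Let $H_p$ consist of the even, $2\pi$-periodic, $m$ times differentiable functions $\varphi$ such that

$$\max_{0\le i\le m}\|\varphi^{(i)}\|_\infty\le L\quad\text{and}\quad|\varphi^{(m)}(\lambda)-\varphi^{(m)}(\lambda')|\le L|\lambda-\lambda'|^\gamma .$$

CONDITION 1. *The process $Y_t$ is Gaussian with mean zero and $\operatorname{cov}(Y_t,Y_{t+u})=\int_{-\pi}^\pi e^{iu\lambda}f(\lambda)\,d\lambda$, where $\varphi=\log f\in H_p$.*

Let $\mathcal M_s$ be the set of real sequences that satisfy some linear recurrence

$$\mu_t=c_1\mu_{t-1}+\cdots+c_{2s}\mu_{t-2s},\qquad 2s\le t<T.$$

This set contains every sum of at most $s$ sinusoids. It also accommodates polynomial trends and damped oscillations. Let $\mathcal M_s^\circ\subset\mathcal M_s$ consist of the sums of at most $s$ sinusoids at Fourier frequencies $2\pi k/T$.

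CONDITION 2. *$\mu\in\mathcal M_s$, where $1\le s\le T$.*

By conditioning, the upper bound below also covers random $\mu\in\mathcal M_s$ independent of $Y$, as in the stationary model with random phases.

The norm of $L_2[0,\pi]$ is written $\|\cdot\|$, and $\|\cdot\|_A$ is the supremum norm on $A$. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $p$ and $L$ and may vary from line to line. We take $T$ to exceed such a constant.

### 2.2 *A Nonlinear Cosine Transform*

Set $n=[(T+1)/2]$ and, for $1\le k\le n$, set

$$\lambda_k=\frac{\pi(k-1/2)}{n},\qquad x_k=(2\pi n)^{-1/2}\sum_{|t|<n}X_{n-1+t}\cos(t\lambda_k).$$

Write $x=\nu+\xi$, where $\nu$ and $\xi$ are the corresponding transforms of $\mu$ and $Y$.

Let $\mathcal C_d$ be the space of cosine polynomials $u(\lambda)=\sum_{|t|\le d}u_te^{it\lambda}$ with real $u_t=u_{-t}$. Put $\langle u,z\rangle=\sum_ku(\lambda_k)z_k$ for $z\in\mathbb R^n$. Since $\sum_ku(\lambda_k)=(n/\pi)\int_0^\pi u$ for $u\in\mathcal C_{2n-1}$, we have

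$$\langle u,\nu\rangle=\Big(\frac n{2\pi}\Big)^{1/2}\sum_tu_t\mu_{n-1+t},\qquad \operatorname{var}\langle u,\xi\rangle=\frac n\pi\int_0^\pi u^2f,\qquad u\in\mathcal C_{n-1}.\tag{1}$$

In particular, $\operatorname{cov}(\xi)\le e^LI$.

The size of a vector near its $j$th coordinate is measured by

$$|z|_j=\sum_kv_{jk}^{-3}|z_k|,\qquad v_{jk}=1+|j-k|.$$

Let $G$ be the Dirichlet kernel of degree $[n/12]$, normalized so that $G(0)=1$. Define the window

$$a_j(\lambda)=\alpha\{G(\lambda-\lambda_j)^6+G(\lambda+\lambda_j)^6\}.$$

Then $a_j\in\mathcal C_{n/2}$, $a_j(\lambda_j)\ge\alpha$ and $0\le a_j(\lambda_k)\le C\alpha v_{jk}^{-6}$ with $C$ absolute. We take $\alpha>0$ so small that $a_j(\lambda_k)\le v_{jk}^{-6}$.

Given $0<\varepsilon\le1$, set

$$\mathcal U_{jl}=\big\{u\in\mathcal C_{2^{-l-2}n}:\ 0\le u(\lambda_k)\le\min(1,\varepsilon9^{-l}v_{jk}^3)\text{ for all }k\big\},\qquad1\le l\le n.$$

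Let $\Psi_j$ be the compact set of products $\prod_{l=1}^n(1-u_l)$ with factors $u_l\in\mathcal U_{jl}$. Each product has degree less than $n/4$. Define

$$F_j(z)=\min_{\psi\in\Psi_j}\ \max_{\psi'\in\Psi_j}\ \langle a_j\psi\psi',z\rangle,\qquad z\in\mathbb R^n .$$

PROPOSITION. *For all $z,z'\in\mathbb R^n$,*

$$|F_j(z)-F_j(z')|\le|z-z'|_j,\qquad|F_j(z)-\langle a_j,z\rangle|\le\varepsilon|z|_j.\tag{2}$$

*Under Condition 2, there are numbers $\eta_j\in(0,1]$, depending on $\mu$, such that $\sum_j\eta_j\le Cs/\sqrt\varepsilon$ with $C$ absolute and, whenever $\eta_j<1$,*

$$|F_j(z+b\nu)-F_j(z)|\le\eta_j|z|_j,\qquad z\in\mathbb R^n,\ b\in\mathbb R.\tag{3}$$

The transform does not depend on $s$, and the right side of (3) does not involve the multiplier $b$.

### 2.3 *Minimum Distance Estimation*

Fix an even probability density $\kappa$ in the Schwartz class whose characteristic function $\hat\kappa$ vanishes outside $[-1,1]$. For $\theta\in\mathbb C$, let $K_{j\theta}$ be the function on $\mathbb R^n$ with Fourier transform

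$$\prod_k\hat\kappa(v_{jk}y_k)\exp(-\theta y_k^2/2),$$

and set

$$M_j(z,\theta)=\int\cos\{F_j(z+y)\}\,K_{j\theta}(y)\,dy.$$

A negative value of $\theta$ undoes the effect of Gaussian noise with variance $|\theta|$. The constants $\alpha$ and $\varepsilon$ are fixed in Lemma 2.

For a candidate spectral density $g$ and a scale $\beta>0$, define the residuals

$$R_j(g,\beta)=M_j(0,0)-M_j\big(\sqrt\beta\,x,-\beta g(\lambda_j)\big).$$

Set

$$\zeta=\frac p{2p+1},\qquad r=T^{-\zeta},\qquad\tau=\frac{r^{2\zeta}}{\log T},\qquad J=\lceil T^{1/(2p+1)}\rceil .$$

Partition $[0,\pi]$ into $J$ intervals $A$ of equal length. Writing "ave" for an arithmetic mean, let

$$D_A(g,\beta)=\sup_w\Big|\operatorname*{ave}_{\lambda_j\in A}w(\lambda_j)R_j(g,\beta)\Big|,$$

where $w$ ranges over the polynomials of degree at most $m$ with $\|w\|_A\le1$.

Let $\beta_0=e^{-L}$, and let $\mathcal B$ consist of the numbers $2^i\beta_0$, $i\ge0$, that do not exceed $c_0\log T$. The constant $c_0$ is chosen in Section 3.4. Define

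$$Q(g)=\operatorname*{ave}_A\,\min\{D_A(g,\beta_0),\tau\}^2+\tau\max_{\beta\in\mathcal B}\operatorname*{ave}_A\,\{D_A(g,\beta)-\tau\}_+ .$$

The set $\mathcal F=\{e^\varphi:\varphi\in H_p\}$ is compact in the supremum norm, and $Q$ is continuous in $(g,x)$. Let $\hat f$ be a measurable minimizer of $Q$ over $\mathcal F$, and set $\hat\varphi=\log\hat f$. This estimate depends on $p$ and $L$, but not on $s$.

### 2.4 *Rate of Convergence*

For an estimate $\tilde\varphi$, put $\mathcal R(\tilde\varphi;p,\mathcal M)=\sup_{\varphi\in H_p,\,\mu\in\mathcal M}E\|\tilde\varphi-\varphi\|$. Set

$$\rho_T(p,s)=T^{-p/(2p+1)}+\Big(\frac s{T\log T}\Big)^{(2p+1)/(2p+2)}+\Big(\frac sT\Big)^{p+1/2}.$$

THEOREM 1. *Let $p,L>0$. In the model given by Conditions 1 and 2, for all sufficiently large $T$ and all $1\le s\le T$,*

$$c\,\rho_T(p,s)\le\inf_{\tilde\varphi}\mathcal R(\tilde\varphi;p,\mathcal M_s^\circ)\le\mathcal R(\hat\varphi;p,\mathcal M_s)\le C\rho_T(p,s).$$

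Thus arbitrary frequencies, and even arbitrary recurrences, cost only a constant factor more than Fourier frequencies. A logspline estimate with the same rate is obtained by projecting $\hat\varphi$ onto the splines of any fixed degree at least $m$ on the above partition, since this moves it by $O(J^{-p})$.

COROLLARY. *In this model, the rate $T^{-p/(2p+1)}$ is attainable uniformly if and only if*

$$s=O\big(T^{\frac12+\frac1{2(2p+1)^2}}\log T\big).$$

*The minimax risk tends to zero if and only if $s=o(T)$.*

For $p=2$, for example, the spline has about $T^{1/5}$ coefficients, while about $T^{13/25}\log T$ lines can be tolerated.

The next result shows that knowledge of $p$ cannot also be dispensed with. Liu and Gao (2019) found a related obstruction in contaminated density estimation.

THEOREM 2. *Let $0<p_1<p_2$ and $L>0$. There are a constant $c>0$ and sequences $s_1,s_2\le T$ such that, for all sufficiently large $T$, every estimate $\tilde\varphi$ satisfies*

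$$\max_{i=1,2}\frac{\mathcal R(\tilde\varphi;p_i,\mathcal M_{s_i}^\circ)}{\rho_T(p_i,s_i)}\ge T^c .$$

## 3. PROOFS

We first prove the Proposition. We then study the functions $M_j$ and the residuals, and deduce the upper bound. The lower bounds come last. Conditions 1 and 2 are in force in Sections 3.1–3.4.

### 3.1 *The Leakage*

The following filter is that of Ostrovskii (2026, Proposition 2.1). We include a proof for finite sequences.

LEMMA 1. *For each integer $1\le\ell\le n$, there is a $u\in\mathcal C_{\ell-1}$ such that $0\le u\le1$, $\sum_ku(\lambda_k)\le2sn/\ell$, and $\langle(1-u)w,\nu\rangle=0$ for all $w\in\mathcal C_{n-\ell}$.*

PROOF. By the recurrence, the vectors $(\mu_t,\dots,\mu_{t+\ell-1})$, $0\le t\le T-\ell$, span a space of dimension at most $2s$. Let $\Pi=(\Pi_{ab})_{0\le a,b<\ell}$ be the orthogonal projection onto this space, and set

$$u(\lambda)=\ell^{-1}\sum_{a,b}\Pi_{ab}e^{i(b-a)\lambda}.$$

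Since $\Pi$ is real and symmetric with $0\le\Pi\le I$, we have $u\in\mathcal C_{\ell-1}$ and $0\le u\le1$. Also, $\sum_ku(\lambda_k)=n\operatorname{tr}(\Pi)/\ell$.

If $\ell-1\le t\le T-\ell$, then $\mu_t=\sum_b\Pi_{ab}\mu_{t-a+b}$ for every $a$. Averaging over $a$ gives $\mu_t=\sum_du_d\mu_{t+d}$. The last assertion now follows from (1). □

PROOF OF THE PROPOSITION. For $\psi,\psi'\in\Psi_j$, the value of $\psi\psi'$ at $\lambda_k$ lies in $[0,1]$, and

$$1-(\psi\psi')(\lambda_k)\le2\sum_l\varepsilon9^{-l}v_{jk}^3\le\varepsilon v_{jk}^3 .$$

Since $0\le a_j(\lambda_k)\le v_{jk}^{-6}$, both inequalities in (2) follow.

For $1\le l\le n$, let $u^{(l)}$ be given by Lemma 1 with $\ell=[2^{-l-3}n]+1$. Then $\sum_ku^{(l)}(\lambda_k)\le C2^ls$. Say that level $l$ *succeeds* at $j$ if

$$\sum_kv_{jk}^{-3/2}u^{(l)}(\lambda_k)\le\sqrt\varepsilon\,3^{-l}.$$

In that case $(u^{(l)})^2\in\mathcal U_{jl}$. The sum of the left side over $j$ is at most $C2^ls$, so level $l$ fails at no more than $C6^ls/\sqrt\varepsilon$ indices.

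Let $l(j)$ be the largest level that succeeds at $j$, with $l(j)=0$ if there is none, and put $\eta_j=9^{-l(j)}$. If $l(j)=l<n$, then level $l+1$ fails at $j$. Hence

$$\sum_j\eta_j\le n9^{-n}+\frac{Cs}{\sqrt\varepsilon}\sum_{l\ge0}9^{-l}6^{l+1}\le\frac{Cs}{\sqrt\varepsilon}.$$

Suppose now that $l=l(j)\ge1$. For each $\psi\in\Psi_j$, fix a factorization, and let $\psi_*\in\Psi_j$ be obtained by replacing the $l$th factor by

$$1-(u^{(l)})^2=(1-u^{(l)})(1+u^{(l)}).$$

The degrees allowed for the factors of $a_j\psi_*\psi'$ sum to less than $n$, so Lemma 1 applies. Moreover, $|\psi_*-\psi|\le9^{-l}v_{jk}^3$ at $\lambda_k$. Consequently, for all $\psi,\psi'\in\Psi_j$,

$$\langle a_j\psi_*\psi',\nu\rangle=0,\qquad|\langle a_j\psi_*\psi',z+b\nu\rangle-\langle a_j\psi\psi',z\rangle|\le\eta_j|z|_j .$$

Restricting the minimizing player to filters of the form $\psi_*$, we get

$$F_j(z+b\nu)\le\inf_\psi\max_{\psi'}\langle a_j\psi_*\psi',z+b\nu\rangle\le F_j(z)+\eta_j|z|_j .$$

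Restricting the maximizing player instead, we get

$$F_j(z+b\nu)\ge\inf_\psi\sup_{\psi'}\langle a_j\psi\psi'_*,z+b\nu\rangle\ge F_j(z)-\eta_j|z|_j .$$

This proves (3). □

### 3.2 *The Deconvolution*

LEMMA 2. *The constants $\alpha$ and $\varepsilon$ can be chosen, depending only on $\kappa$, so that the following statements hold.*

*(a) The functions $M_j(\cdot,\theta)$ and $\partial_\theta M_j(\cdot,\theta)$ are bounded by $Ce^{3|\theta|}$, and they are Lipschitz with respect to $|\cdot|_j$ with constant $Ce^{3|\theta|}$.*

*(b) If $Z\sim N(0,I_n)$ and $\sigma\ge0$, then $EM_j(z+\sigma Z,\theta)=M_j(z,\theta+\sigma^2)$.*

*(c) $|M_j(b\nu,\theta)-M_j(0,\theta)|\le C\eta_j$ for $b\in\mathbb R$ and $|\theta|\le1$.*

*(d) $-C\le\partial_\theta M_j(0,\theta)\le-c$ for $-1\le\theta\le1$.*

PROOF. Set $\kappa_\theta=\sum_{i\ge0}(\theta/2)^i\kappa^{(2i)}/i!$. Comparison of Fourier transforms shows that

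$$K_{j\theta}(y)=\prod_kv_{jk}^{-1}\,\kappa_{\theta/v_{jk}^2}(y_k/v_{jk}).$$

Bernstein's inequality states that $\|g'\|_1\le\|g\|_1$ if the Fourier transform of the integrable function $g$ vanishes outside $[-1,1]$. Apply it to $\kappa$ and to $y\kappa(y)$, and use $y\kappa^{(i)}=(y\kappa)^{(i)}-i\kappa^{(i-1)}$. This gives $\|\kappa^{(i)}\|_1\le1$ and $\|y\kappa^{(i)}\|_1\le C+i$. Thus $\|\kappa_\theta\|_1\le e^{|\theta|}$ and $\|y\kappa_\theta\|_1\le Ce^{|\theta|}$. Since $\sum_kv_{jk}^{-2}\le3$,

$$\int(1+|y|_j)\,|K_{j\theta}(y)|\,dy\le\Big(1+C\sum_kv_{jk}^{-2}\Big)e^{3|\theta|}\le Ce^{3|\theta|}.\tag{4}$$

The series also shows that $M_j(z,\cdot)$ is entire. Part (a) follows from (2), (4) and Cauchy's estimate on discs of radius one.

Part (b) holds because the convolution of $K_{j\theta}$ with the $N(0,\sigma^2I)$ density is $K_{j,\theta+\sigma^2}$. Part (c) follows from (3) and (4) when $\eta_j<1$, and from (a) when $\eta_j=1$.

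The first inequality in (d) follows from (a). For the second, observe that

$$\int\cos\langle a_j,y\rangle\,K_{j\theta}(y)\,dy=P_je^{-\theta S_j/2},\tag{5}$$

where $P_j=\prod_k\hat\kappa(v_{jk}a_j(\lambda_k))$ and $S_j=\sum_ka_j(\lambda_k)^2\in[\alpha^2,3]$. Since $1-\hat\kappa(y)\le Cy^2$, we can choose $\alpha$ so that $P_j\ge1/2$. The derivative of (5) is then at most $-\alpha^2e^{-3/2}/4$ on $[-1,1]$.

By (2) and (4), $M_j(0,\theta)$ differs from (5) by at most $C\varepsilon$ on the disc $|\theta|\le2$. Their derivatives therefore differ by at most $C\varepsilon$ on $[-1,1]$. A sufficiently small $\varepsilon$ gives (d). □

### 3.3 *The Bias and the Variance of the Residuals*

Write $f_j=f(\lambda_j)$, and similarly for other functions. Each interval $A$ contains between $cr^{-2}$ and $Cr^{-2}$ of the points $\lambda_j$. Every $g\in\mathcal F$ is within $Cr$, uniformly on $A$, of its Taylor polynomial of degree $m$.

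LEMMA 3. *There is a constant $C_1$ with the following property. For each $A$ and $\beta>0$, there is a random variable $\Xi_{A\beta}\ge\beta r$ such that*

$$P(\Xi_{A\beta}>Cye^{C_1\beta}r)\le2e^{-y^2},\qquad y\ge1,\tag{6}$$

*and, for all $g\in\mathcal F$ and all $w$ in the definition of $D_A$,*

$$\Big|\operatorname*{ave}_{\lambda_j\in A}w_j\big\{R_j(g,\beta)-M_j(0,0)+M_j\big(\sqrt\beta\,\nu,\beta(f_j-g_j)\big)\big\}\Big|\le\Xi_{A\beta}.$$

PROOF. We start with the bias. Let $e_k\in\mathcal C_{n-1}$ equal one at $\lambda_k$ and zero at the other grid points. Explicitly, $e_k(\lambda)=n^{-1}\sum_{|t|<n}\cos(t\lambda_k)e^{it\lambda}$, so $|e_k(\lambda)|\le C(1+n|\lambda-\lambda_k|)^{-1}$ on $[0,\pi]$.

By (1), in computing expectations we may use a Brownian motion $W$ to write

$$\xi_k=(n/\pi)^{1/2}\int_0^\pi e_k\sqrt f\,dW,\qquad Z_k=(n/\pi)^{1/2}\int_0^\pi e_k\,dW,$$

where $Z\sim N(0,I_n)$. The function $\sqrt f$ is Hölder continuous with exponent $\zeta<1/2$. Hence

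$$E(\xi_k-\sqrt{f_j}Z_k)^2\le Cn\int_0^\pi\frac{|\lambda-\lambda_j|^{2\zeta}}{(1+n|\lambda-\lambda_k|)^2}\,d\lambda\le Cr^2v_{jk}.$$

It follows that $E|\xi-\sqrt{f_j}Z|_j\le Cr$. Parts (a) and (b) of Lemma 2 now give

$$\big|ER_j(g,\beta)-M_j(0,0)+M_j\big(\sqrt\beta\,\nu,\beta(f_j-g_j)\big)\big|\le Ce^{C\beta}r.\tag{7}$$

We turn to the fluctuations. By Lemma 2(a), replacing $g$ by its Taylor polynomial $q$ changes each residual in $A$ by at most $Ce^{C\beta}r$. It therefore suffices to consider

$$S(w,q)=\operatorname*{ave}_{\lambda_j\in A}w_j\{R_j(q,\beta)-ER_j(q,\beta)\},\qquad\|w\|_A\le1,\quad\|q\|_A\le C.$$

The Cauchy–Schwarz inequality and Young's convolution inequality give

$$\operatorname*{ave}_{\lambda_j\in A}|z|_j\le Cr\Big(\sum_j|z|_j^2\Big)^{1/2}\le Cr\Big(\sum_kz_k^2\Big)^{1/2}.$$

Put $d=\|w-w'\|_A+\|q-q'\|_A$. By Lemma 2(a), applied to both $M_j$ and $\partial_\theta M_j$, the difference $S(w,q)-S(w',q')$ is a Lipschitz function of $\xi$ in the Euclidean norm, with constant $Ce^{C\beta}rd$. Since $\operatorname{cov}(\xi)\le e^LI$, Gaussian concentration shows that this difference has sub-Gaussian norm at most $Ce^{C\beta}rd$.

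We use Dudley's inequality in the following form (Vershynin, 2018, Theorem 8.1.6). If the increments of a process have sub-Gaussian norm at most $Kd$, then with probability at least $1-2e^{-y^2}$ its oscillation is at most

$$CK\Big\{\int_0^\infty\sqrt{\log N(\delta)}\,d\delta+y\operatorname{diam}\Big\},$$

where $N(\delta)$ and diam are the covering numbers and the diameter of the index set.

Our index set is bounded in a normed space of dimension $2m+2$, so the integral and the diameter are at most $C$. Also $S(0,q)=0$. Hence $\sup|S|$ has a tail bound of the form (6). In view of (7), we can take $\Xi_{A\beta}=\sup|S|+Ce^{C\beta}r$. □

Set $\eta_A=\operatorname{ave}_{\lambda_j\in A}\eta_j$. By the Proposition,

$$\operatorname*{ave}_A\eta_A\le Cs/T.\tag{8}$$

LEMMA 4. *We have $D_A(f,\beta)\le C\eta_A+\Xi_{A\beta}$. There is also a constant $C_2$ such that, for all $g\in\mathcal F$ with $\beta\|g-f\|_\infty\le1$,*

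$$\beta\|g-f\|_A\le C_2\{D_A(g,\beta)+\eta_A+\Xi_{A\beta}\}.\tag{9}$$

PROOF. Put $\Delta=f-g$. By parts (c) and (d) of Lemma 2,

$$M_j(0,0)-M_j(\sqrt\beta\,\nu,\beta\Delta_j)=b_j\beta\Delta_j+O(\eta_j),\qquad c\le b_j\le C.$$

Taking $g=f$ and applying Lemma 3 proves the first assertion.

Let $q$ be the Taylor polynomial of $\Delta$ on $A$, so that $\|\Delta-q\|_A\le Cr$. If $q=0$, then (9) follows from $\Xi_{A\beta}\ge\beta r$. Otherwise take $w=q/\|q\|_A$. By Markov's inequality for polynomials, $|q|\ge\|q\|_A/2$ on a subinterval that occupies a fixed fraction of $A$. Therefore

$$\operatorname*{ave}_{\lambda_j\in A}w_jb_j\Delta_j\ge c\,\|q\|_A^{-1}\operatorname*{ave}_{\lambda_j\in A}q_j^2-Cr\ge c\|\Delta\|_A-Cr .$$

Another application of Lemma 3 gives (9). □

### 3.4 *The Upper Bound*

Choose $c_0=p/\{2C_1(2p+1)^2\}$. Let $\Omega$ be the event that $\Xi_{A\beta}\le\tau$ for all $A$ and all $\beta\in\mathcal B$. Since $\tau/r=T^{p/(2p+1)^2}/\log T$, it follows from (6) that $P(\Omega^c)\le1/T$. The loss is bounded, so the contribution of $\Omega^c$ to the risk is negligible.

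Set

$$V=\operatorname*{ave}_A\Xi_{A\beta_0}^2,\qquad\Theta=V+\tau s/T.$$

By (6), $EV^k=O(r^{2k})$ for each fixed $k>0$. On $\Omega$, Lemma 4, (8) and the inequality $\min(\eta,\tau)^2\le\tau\eta$ give

$$Q(\hat f)\le Q(f)\le C\Theta.\tag{10}$$

We continue on $\Omega$. Put $\Delta=f-\hat f$, $d_A=\|\Delta\|_A$, $\delta=\|\Delta\|_\infty$ and $K=4C_2/\beta_0$.

*Small errors.* Since $\beta_0\delta\le1$, inequality (9) applies with $\beta=\beta_0$. Together with (8) and (10), it yields

$$\operatorname*{ave}_A\min(d_A,K\tau)^2\le C\operatorname*{ave}_A\big[\min\{D_A(\hat f,\beta_0),\tau\}^2+\tau\eta_A+\Xi_{A\beta_0}^2\big]\le C\Theta.\tag{11}$$

*Large errors.* Let $\beta$ be the largest element of $\mathcal B$ with $\beta\delta\le1$. Then $1/\beta\le C(\delta+1/\log T)$. This random choice is legitimate because (9) holds simultaneously for all $g$ and all $\beta\in\mathcal B$ satisfying its hypothesis. We obtain

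$$\beta d_A\le C_2\big[\{D_A(\hat f,\beta)-\tau\}_++\eta_A+2\tau\big].$$

If $d_A>K\tau$, then $2C_2\tau\le\beta d_A/2$, so the last term can be absorbed on the left. By (8) and (10),

$$\operatorname*{ave}_A d_A^2\,1(d_A>K\tau)\le\frac{C\delta\,\Theta}{\beta\tau}\le C\delta\Big(\delta+\frac1{\log T}\Big)\frac\Theta\tau .\tag{12}$$

*Conclusion.* Taylor approximation on an interval of length $h\le\pi$, and the equivalence of norms on polynomials, give $\delta\le C(h^{-1/2}\|\Delta\|+h^p)$. Taking $h=c\|\Delta\|^{2/(2p+1)}$, we get $\delta\le C\|\Delta\|^{2\zeta}$. Now (11) and (12) imply that

$$\|\Delta\|^2\le C\big\{\Theta+\|\Delta\|^{2\zeta}\,\Theta/r^{2\zeta}+\|\Delta\|^{4\zeta}\,\Theta/\tau\big\}.$$

Considering which of the three terms is largest, we conclude that

$$\|\Delta\|\le C\Big\{\Theta^{1/2}+\Big(\frac V{r^{2\zeta}}+\frac s{T\log T}\Big)^{1/(2-2\zeta)}+\Big(\frac V\tau+\frac sT\Big)^{p+1/2}\Big\}.\tag{13}$$

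Here $1/(2-2\zeta)=(2p+1)/(2p+2)$. By Young's inequality,

$$\frac{\tau s}T=r^{2\zeta}\frac s{T\log T}\le r^2+\Big(\frac s{T\log T}\Big)^{1/(1-\zeta)}.$$

Also, $(r^2/\tau)^{p+1/2}=r^{p+1}(\log T)^{p+1/2}\le Cr$. The moment bounds for $V$ thus show that each term in (13) has expectation at most $C\rho_T(p,s)$. Since $\|\hat\varphi-\varphi\|\le e^L\|\Delta\|$, the upper bound in Theorem 1 follows. □

### 3.5 *The Lower Bounds*

The next lemma shows that rare shifts in mean can imitate a change in variance.

LEMMA 5. *Let $0\le b\le1$ and $\Lambda\ge1$. There are random vectors $Z_0,Z_1\in\mathbb R^2$ with*

$$P(Z_0\ne0)\le C\Lambda b\log T,\qquad P(Z_1\ne0)\le C\Lambda^{-1}b\log T,$$

*such that the laws of the independent sums $Z_0+N(0,I)$ and $Z_1+N(0,(1+b)I)$ are within $CT^{-2}$ in total variation.*

PROOF. Let $\chi$ be a smooth, radial, compactly supported function that equals one on the unit disc. Set

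$$\Phi(y)=\chi(y)\big\{\Lambda(1-e^{-|y|^2/(2\Lambda)})-|y|^2/2\big\}.$$

This function and each of its derivatives are $O(1/\Lambda)$. Hence $\Phi$ is the Fourier transform of a real radial function $g$ with $\int g=0$ and $\int(1+|z|^2)|g(z)|\,dz\le C/\Lambda$.

Let $g_0$ be $g_+$ plus $\Lambda$ times the $N(0,I/\Lambda)$ density, and let $g_1=g_-$. Then

$$\int(e^{iy\cdot z}-1)(g_0-g_1)(z)\,dz=-|y|^2/2,\qquad|y|\le1.\tag{14}$$

Put $U^2=8\log T$, and let $UZ_i$ be compound Poisson with jump intensity $bU^2g_i$. The stated bounds on $P(Z_i\neq0)$ hold, and $E|Z_i|^2\le C$.

By (14), the characteristic functions of the two sums agree for $|y|\le U$. Both are bounded by $e^{-|y|^2/2}$, so the two densities differ by at most $Ce^{-U^2/2}=CT^{-4}$. Integrate this bound over the disc of radius $T$, and use Chebyshev's inequality outside that disc. □

If two covariance matrices satisfy $\Gamma,\Gamma'\ge I$, then the symmetrized Kullback–Leibler divergence between the corresponding centered normal laws is at most $\|\Gamma-\Gamma'\|_F^2/2$, where $\|\cdot\|_F$ is the Frobenius norm. By Pinsker's inequality,

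$$\operatorname{TV}\{N(0,\Gamma),N(0,\Gamma')\}\le\|\Gamma-\Gamma'\|_F.\tag{15}$$

Fix a smooth function $B$ with $0\le B\le1$ and $B(0)=1$ that vanishes outside $(-1,1)$. For $1/T\le h\le1$, set

$$b(\lambda)=c_*h^pB\Big(\frac{|\lambda|-\pi/2}h\Big),\quad|\lambda|\le\pi,\qquad\varphi_0=0,\qquad\varphi_1=\log(1+b).$$

If $c_*$ is a small constant, then $\varphi_1\in H_p$ and $\|\varphi_1\|\ge cc_*h^{p+1/2}$.

LEMMA 6. *Let $c_*$ be sufficiently small. Suppose that the positive integers $s_0,s_1$ satisfy either*

*(i) $s_0\ge Th$, or*

*(ii) $s_0\ge\Lambda Th^{p+1}\log T$ and $s_1\ge\Lambda^{-1}Th^{p+1}\log T$ for some $\Lambda\ge1$.*

*Then for every estimate $\tilde\varphi$ there are $i\in\{0,1\}$ and $\mu\in\mathcal M_{s_i}^\circ$ such that $E_{\varphi_i,\mu}\|\tilde\varphi-\varphi_i\|\ge ch^{p+1/2}$.*

PROOF. We first make a circulant approximation, as in Golubev, Nussbaum and Zhou (2010). Put $\hat b(u)=\int_{-\pi}^\pi e^{iu\lambda}b(\lambda)\,d\lambda$, so that

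$$|\hat b(u)|\le Cc_*h^{p+1}(1+h|u|)^{-2}.$$

Under $\varphi_1$, the covariance matrix of $Y$ is $\Gamma=2\pi I+(\hat b(t-t'))$. Let $\Gamma^\circ$ be obtained by replacing $\hat b(u)$ by $\sum_{l\in\mathbb Z}\hat b(u+lT)$. This matrix is circulant, with eigenvalues $2\pi(1+b_k)$, where $b_k=b(2\pi k/T)$. Since $Th\ge1$,

$$\Big|\sum_{l\ne0}\hat b(u+lT)\Big|\le Cc_*h^{p+1}\{1+h(T-|u|)\}^{-2},\qquad|u|<T.$$

Consequently,

$$\|\Gamma-\Gamma^\circ\|_F^2\le Cc_*^2h^{2p+2}\sum_{d\ge1}d(1+hd)^{-4}\le Cc_*^2 .$$

By (15), replacing $\Gamma$ by $\Gamma^\circ$ costs at most $Cc_*$ in total variation. This remains true after an independent random $\mu$ is added.

After this replacement, express $Y/\sqrt{2\pi}$ in the real orthonormal Fourier basis. Its coordinates are independent. For $0<k<T/2$, the cosine–sine pair at frequency $2\pi k/T$ has law $N(0,I)$ under $\varphi_0$ and $N(0,(1+b_k)I)$ under $\varphi_1$. At most $Th$ of these pairs have $b_k>0$, and all other coordinates have the same law under both hypotheses. A sinusoid at frequency $2\pi k/T$ can shift the $k$th pair by any vector while leaving the rest unchanged.

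Under each hypothesis we choose independent random shifts for the pairs with $b_k>0$. In case (i), use $N(0,b_kI)$ shifts under $\varphi_0$ and none under $\varphi_1$. The two laws then coincide, and at most $s_0$ lines are used.

In case (ii), use the vectors of Lemma 5 with $b=b_k$. The two laws are then within $C/T$ in total variation. Under $\varphi_i$ the expected number of lines is at most $Cc_*s_i$, so more than $s_i$ lines occur with probability at most $Cc_*$.

In either case, for small $c_*$ and large $T$, the true laws of $X$ under the two hypotheses are within $0.2$ in total variation. Moreover, $\mu\in\mathcal M^\circ_{s_i}$ with probability at least $0.9$ under hypothesis $i$.

The two events $\|\tilde\varphi-\varphi_i\|<\|\varphi_1\|/2$ are disjoint. Thus, for some $i$, the error is at least $\|\varphi_1\|/2$ with probability at least $0.4$. For some fixed $\mu\in\mathcal M_{s_i}^\circ$, this probability is at least $0.3$. □

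PROOF OF THE LOWER BOUND IN THEOREM 1. Take $s_0=s_1=s$. Lemma 6(i) with $h=s/T$ gives the third term of $\rho_T(p,s)$. Lemma 6(ii) with $\Lambda=1$ and $h=\{s/(T\log T)\}^{1/(p+1)}$ gives the second term. Both values of $h$ lie in $[1/T,1]$ for large $T$.

The first term is classical. Take $\mu=0$ and $h=1/J$. Let $b^{(1)},\dots,b^{(J)}$ be bumps like $b$, centered so as to have disjoint supports in $(0,\pi)$ and extended evenly. For small $c_*$, all the functions $1+\sum_i\epsilon_ib^{(i)}$ with $\epsilon_i\in\{0,1\}$ belong to $\mathcal F$.

By Parseval's identity, changing one $\epsilon_i$ changes the covariance matrix by at most $Cc_*(Th^{2p+1})^{1/2}\le1/2$ in Frobenius norm. It changes $\varphi$ by at least $ch^{p+1}$ in $L_1$ norm on the support of that bump. By (15) and Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the minimax $L_1$ risk is at least $cJh^{p+1}\ge cr$. The same order follows for the $L_2$ risk. □

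PROOF OF THEOREM 2. Put $E_i=(2p_i+1)/(2p_i+2)$, so that $E_1<E_2$. Choose $0<a'<a<1/2$ such that

$$aE_1<p_1/(2p_1+1),\qquad(a-a')E_2>aE_1 .$$

Set

$$h=T^{-a/(p_1+1)},\qquad s_1=\lceil T^{1-a-a'}\log T\rceil,\qquad s_2=\lceil T^{1-a+a'}\log T\rceil .$$

Apply Lemma 6(ii) with $p=p_1$, $\Lambda=T^{a'}$ and $s_0=s_2$. Since $\varphi_0\in H_{p_2}$ and $\varphi_1\in H_{p_1}$, one of the two risks in the theorem is at least $cT^{-aE_1}$. On the other hand,

$$\rho_T(p_1,s_1)+\rho_T(p_2,s_2)=O\big(T^{-p_1/(2p_1+1)}+T^{-(a+a')E_1}+T^{-(a-a')E_2}\big),$$

which is smaller than $T^{-aE_1}$ by a positive power of $T$. □
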